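# When Boosting Accelerates the DC Algorithm for Nonsmooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosted DC algorithms lengthen each step of the difference of convex functions algorithm (DCA) along its own direction. We ask whether this can improve the worst-case order of convergence for a convex objective $\phi=g-h$, where $g$ is nonsmooth and $h$ is strongly convex with Lipschitz gradient. The answer depends on the continuity of the Hessian of $h$. Without a continuity assumption, every deterministic line search, monotone or not, needs $\Omega(\varepsilon^{-1})$ iterations to reach accuracy $\varepsilon$, as DCA does. If $\nabla^2h$ has a modulus of continuity $\mu$, a new monotone boosted algorithm needs only $O(\varepsilon^{-1}\mu(\varepsilon)^{0.106})$ iterations, in every dimension. Monotone line searches gain a power of $\varepsilon$ exactly when the modulus is of Hölder type. The first two results extend to every Kurdyka–Łojasiewicz exponent larger than $1/2$. For a convex model of image deblurring under Cauchy noise, we obtain the rate $O(k^{-1.119})$.

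## 1 Introduction

We study the difference of convex (DC) program

$$\min_{x\in\mathbb R^m}\ \phi(x):=g(x)-h(x),$$

where $g$ may be nonsmooth and $h$ is smooth. The methods of interest have the form

$$y^k=\operatorname*{argmin}_y\{g(y)-\langle\nabla h(x^k),y\rangle\},\qquad d^k=y^k-x^k,\qquad x^{k+1}=y^k+\tau_kd^k, \tag{1}$$

with a *boost* $\tau_k\ge0$. The choice $\tau_k=0$ gives DCA [1].

The boosted DC algorithm (BDCA) [2, 3] selects $\tau_k$ by backtracking and requires $g$ to be smooth. For nonsmooth $g$, Ferreira, Santos and Souza [4] proposed a nonmonotone search (nmBDCA). Li, Qi and Zeng [5] recently restored monotonicity with their improved algorithm (IBDCA), which takes the DCA step whenever the search fails.

These methods are much faster than DCA in experiments. However, the rates proved in [2, 3, 5] under the Kurdyka–Łojasiewicz (K-Ł) inequality have the same order as those of DCA. Abbaszadehpeivasti, de Klerk and Taylor [6] proved a gain by a constant factor for smooth components. An [7] showed that a fixed quadratic sufficient-decrease term can prevent any gain in order.

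Our aim is to determine when boosting can improve the order. Let $\phi$ be convex with K-Ł exponent $\theta\in(\frac12,1]$, where $\theta=1$ covers every coercive convex function. DCA reaches an objective gap $\varepsilon$ in $O(T_\varepsilon)$ iterations, where $T_\varepsilon=\varepsilon^{1-2\theta}$. We prove three results.

1. If $h$ is only strongly convex with Lipschitz gradient, as in [5], every deterministic rule for $\tau_k$ needs $\Omega(T_\varepsilon)$ iterations in the worst case. The rule may be nonmonotone, take unbounded steps and know the whole function $\phi$ (Theorem 7).
2. If $\nabla^2h$ has any modulus of continuity $\mu$, a monotone rule needs only $O(T_\varepsilon\,\mu(1/T_\varepsilon)^\kappa)=o(T_\varepsilon)$ iterations, with $\kappa=0.1067\ldots$ and no smoothness of $g$ (Theorem 6).
3. For $\theta=1$, every monotone rule needs $\Omega(\varepsilon^{-1}\mu(\varepsilon)^2)$ iterations, so the modulus also limits the gain (Theorem 8).

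The closest acceleration results concern quadratic $h$. In that case (1) is the relaxed proximal point method, which is gradient descent on a Moreau envelope. Wang, Ma, Yang and Zhou [8] used this fact to accelerate it with the nonmonotone silver stepsizes of Altschuler and Parrilo [9]. For gradient descent, the silver exponent is optimal among predetermined schedules [10], and adaptive steps can exceed it [11]. For general $h$, the direction $d^k$ is not a gradient in any fixed metric, so these results do not apply. Bok and Altschuler [12] accelerate the proximal gradient method by varying the proximal parameter, which changes the DC decomposition at each step.

We borrow several ideas. Our recursion and its basic inequality come from the gluing of stepsize schedules in [9, 13, 14]. The balance between the lengths and the number of blocks follows Zhang, Lee, Du and Chen [15], who obtained the exponent $1.119$ for gradient descent with an unknown horizon. Testing descent on an envelope is standard; see [16]. Our lower bounds use a resisting oracle [17]. The related lower bound for Bregman methods in [18] does not keep the condition number of the kernel bounded, whereas ours does.

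Section 2 contains the preliminaries and assumptions. Section 3 presents the algorithm and its basic properties, and Section 4 proves its convergence rate. Section 5 gives the lower bounds. Section 6 treats an image restoration model, and Section 7 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm. For a positive definite matrix $H$, we put $\langle u,v\rangle_H=\langle Hu,v\rangle$ and $\|u\|_H^2=\langle u,u\rangle_H$. The indicator function of a set $\mathcal C$ is $\iota_{\mathcal C}$.

### 2.1 Basic concepts and results

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=0$ and $\mu(1)=1$.

Concavity gives

$$\mu(\lambda r)\le\max\{1,\lambda\}\,\mu(r)\qquad(\lambda,r\ge0). \tag{2}$$

Hence $\mu(r)\ge r$ on $[0,1]$, and $\Lambda\mu(r/\Lambda)$ is nondecreasing in both $\Lambda$ and $r$.

**Definition 2.** A *boosting rule* is a deterministic map that selects $\tau_k\ge0$ in (1) from:

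- the whole function $\phi$ and the constants of the problem class;
- the points $x^1,y^1,\dots,x^k,y^k$ and the values of $h$ and $\nabla h$ at these points.

BDCA, nmBDCA, IBDCA, exact line search and all predetermined schedules are boosting rules.

**Proposition 1** ([19, Theorem 4]). *Suppose that finitely many triples $(z_i,p_i,f_i)$ satisfy*

$$f_i-f_j-\langle p_j,z_i-z_j\rangle\ge\tfrac1{2L}\|p_i-p_j\|^2\quad\text{for all }i,j.$$

*Then some convex function $f$ with $L$-Lipschitz gradient satisfies $f(z_i)=f_i$ and $\nabla f(z_i)=p_i$ for all $i$.*

### 2.2 Assumptions

**Assumption 1.** The function $h:\mathbb R^m\to\mathbb R$ is $\rho$-strongly convex with $L$-Lipschitz gradient, and $\phi=g-h$ is proper, closed and convex.

**Assumption 2.** The function $\phi$ has a minimum value $\phi^*$, with $\phi(x^1)-\phi^*\le E_0$. For some $\theta\in(\frac12,1]$ and $R>0$,

$$(\phi(y)-\phi^*)^\theta\le R\operatorname{dist}(0,\partial\phi(y))\quad\text{whenever }\phi(y)\le\phi(x^1).$$

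**Assumption 3.** The function $h$ is $C^2$, and $\|\nabla^2h(x)-\nabla^2h(x')\|\le M\mu(\|x-x'\|)$ for a modulus $\mu$ and all $x,x'$.

**Remark 1.** Assumption 1 makes $g$ strongly convex. If $\phi$ is coercive, Assumption 2 holds with $\theta=1$ and $R$ equal to the diameter of the initial sublevel set.

The letters $C,c$ denote positive constants that may change from line to line. They depend only on $\rho,L,M,\theta,R,E_0$, and never on the dimension. We put

$$b=\frac1{2\theta-1},\qquad \omega=1+\sqrt2,\qquad \gamma=\frac{\log2}{\log\omega}=0.7864\ldots,\qquad \kappa=\frac{1-\gamma}2 .$$

Let $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$, and define the envelopes

$$F(x)=\min_y\{\phi(y)+D_h(y,x)\},\qquad F_L(x)=\min_y\{\phi(y)+\tfrac L2\|y-x\|^2\}.$$

Then $F\le F_L\le\phi$, and $y^k$ attains the minimum in $F(x^k)$. Finally, we write

$$\phi_k=\phi(y^k),\qquad D_k=D_h(y^k,x^k),\qquad v^k=\nabla h(x^k)-\nabla h(y^k),\qquad q_k=-\langle v^k,d^k\rangle.$$

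The optimality condition in (1) and Assumption 1 give

$$v^k\in\partial\phi(y^k),\qquad \rho\|d^k\|^2\le q_k\le L\|d^k\|^2,\qquad \|v^k\|^2\le Lq_k,\qquad D_k\ge\tfrac\rho2\|d^k\|^2. \tag{3}$$

## 3 A Recursive Monotone Boosted DC Algorithm

### 3.1 The algorithm

IBDCA accepts a boost only if $\phi(y^k+\tau d^k)\le\phi(y^k)$. For nonsmooth $g$, this test can reject every boost, even when $h$ is quadratic.

**Example 3.1.** Let $m=2N$, $h=\frac12\|\cdot\|^2$, $\phi(x)=\sum_{j=1}^m\max\{x_j,-mx_j\}$ and $x^1=(1,2,\dots,m)$. DCA generates $y^k_j=\max\{j-k,0\}$, and

$$\phi'(y^k;d^k)=m-(m-k)>0\qquad(k\le m).$$

By convexity, IBDCA coincides with DCA for every choice of trial steps. The minimizer is $0$, and $\phi(y^N)=N(N+1)/2\ge\|x^1\|^2/(16N)$.

We therefore test descent on a function $\Psi\in\{F,F_L\}$. If $\nabla\phi$ is $L'$-Lipschitz, we also allow $\Psi=\phi$, and the constants may then depend on $L'$. A rejected boost is replaced by shorter steps whose step sizes have the same sum.

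**Algorithm 1** (Recursive boosted DC algorithm).

*Procedure* $\mathrm{Run}(\Lambda)$, for an integer $\Lambda\ge1$:

1. Put $a=\lceil\Lambda/\omega\rceil$ and $\tau=\Lambda-2a$. If $\tau\le0$, perform $\Lambda$ iterations of (1) and return.
2. Call $\mathrm{Run}(a)$, and let $k$ be its last iteration.
3. If $\Psi(y^k+\tau d^k)\le\phi_k-\frac\tau2q_k$, set $\tau_k=\tau$. Otherwise call $\mathrm{Run}(\tau)$.
4. Call $\mathrm{Run}(a)$.

*Main loop.* In stage $l=0,1,2,\dots$, put $t_l=\lfloor\mu(2^{-l})^{-1/2}\rfloor$ and call $\mathrm{Run}(t_l)$ exactly $\lceil2^l/t_l\rceil$ times. Every boost not set in Step 3 is zero.

There is at most one test per iteration. With $\Psi=F$, a test costs one DCA subproblem, which is reused if the test succeeds. This version needs none of the constants in Assumptions 1–3. With $\Psi=F_L$ or $\Psi=\phi$, the algorithm is a boosting rule in the sense of Definition 2.

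### 3.2 Basic properties

A *block* is a set $\mathcal B=\{i+1,\dots,n\}$ of consecutive iterations. Its weights are $w_j=1+\tau_j$ for $j<n$ and $w_n=1$. Its *length* is $B=\sum_{j\in\mathcal B}w_j$, and its *decrease* is $\Delta=\phi_i-\phi_n$. Here $\phi_0=\phi(x^1)$ and $\tau_0=q_0=0$. A call of $\mathrm{Run}(\Lambda)$ produces a block of length $\Lambda$, called a *run*. We define

$$S_{\mathcal B}=\sum_{j\in\mathcal B}w_j\big[\,2(\phi_j-\phi_n)+(2-w_j)q_j\,\big]. \tag{4}$$

**Proposition 2.** *Under Assumptions 1 and 2, the following hold for Algorithm 1.*

1. *For all $k$, $\ \phi_{k+1}+D_{k+1}\le\phi_k-\frac{\tau_k}2q_k$.*
2. *Every block satisfies*
$$\Delta\ge\frac{\tau_i}2q_i+\frac\rho2\sum_{j\in\mathcal B}w_j\|d^j\|^2,\qquad q_n\le S_{\mathcal B}\le\frac{2L}\rho B\Delta. \tag{5}$$
3. *The gap $\phi_k-\phi^*$ at the end of stage $l$ is at most $C2^{-lb}$.*

*Proof.* The left side of the first assertion equals $F(x^{k+1})$. It is at most $\phi_k$ when $\tau_k=0$. Otherwise we use the test and $F\le\Psi$. Summing and using (3) gives the first inequality in (5).

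By the first assertion, each bracket in (4) is at least $q_j$. It is also at most $\frac{2L}\rho(\phi_j+D_j-\phi_n)\le\frac{2L}\rho\Delta$. This completes (5).

Let $G_l$ be the gap after stage $l$, with $G_{-1}\le E_0$. The stage has length at least $2^l$, so (3), (5) and Assumption 2 give $G_{l-1}\ge c2^lG_l^{2\theta}$. Since $2\theta b=b+1$, the numbers $\hat G_l=2^{lb}G_l$ satisfy $\hat G_l^{2\theta}\le C\hat G_{l-1}$. They are bounded because $2\theta>1$. ∎

Taking every $t_l=1$ in this proof gives the bound $O(T_\varepsilon)$ for DCA. To improve it, we must show that stage $l$ contains far fewer than $2^l$ iterations. From here to the end of Section 4, Assumptions 1–3 hold. We put $H_j=\int_0^1\nabla^2h(x^j+sd^j)\,ds$, so that $v^j=-H_jd^j$.

**Proposition 3.** *Let $\mathcal B=\{i+1,\dots,n\}$ be a block with $i\ge1$ and $\tau:=\tau_i<B$. Put $H=H_i$ and $\xi=y^n-x^{i+1}-Bd^i$. There is a number $e$ with*

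$$0\le e\le C\min\Big\{\mu\big(\sqrt{B\Delta+q_i}\big)B\Delta,\ \ \mu\big(\sqrt{B\Delta}\big)B^2q_i\Big\} \tag{6}$$

*such that $S':=S_{\mathcal B}-e$ satisfies*

$$S'\le(B-\tau)\Delta+\tau^2q_i, \tag{7}$$

$$Z:=B^2q_i-S'\ge\frac{B-\tau}{B+\tau}\|\xi\|_H^2, \tag{8}$$

$$S'\le2B\Delta-B\tau q_i. \tag{9}$$

*Proof.* The polygonal path of the iterates from $y^i$ to $y^n$ has Euclidean length $\ell=\tau\|d^i\|+\sum_jw_j\|d^j\|$. By (5) and the Cauchy–Schwarz inequality, $\ell^2\le4B\Delta/\rho$. Put $\delta=M\mu(\ell+\|d^i\|)$ and $e=3\delta\ell^2$. Then $\|H_j-H\|\le\delta$ on $\mathcal B$, and the first bound in (6) follows from (2) and (3).

Convexity gives $\Delta\le\|v^i\|\ell$, so $Y:=\sqrt{B\Delta}$ and $Y':=B\sqrt{q_i}$ satisfy $Y\le CY'$. By (2),

$$e\le C\mu(CY')Y^2\le CYY'\mu(Y)\le CY'^2\mu(Y),$$

which is the second bound in (6).

For $z\in\{y^i,y^n\}$ and $j\in\mathcal B$, convexity gives

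$$\phi_j-\phi(z)\le\langle d^j,z-y^j\rangle_H+\delta\ell\|d^j\|.$$

We also have $|q_j-\|d^j\|_H^2|\le\delta\|d^j\|^2$, $\ |2-w_j|\le w_j$, and

$$2w_j\langle d^j,z-y^j\rangle_H+w_j(2-w_j)\|d^j\|_H^2=\|x^j-z\|_H^2-\|x^j+w_jd^j-z\|_H^2.$$

Summing over $\mathcal B$, we obtain

$$S'+2B(\phi_n-\phi(z))\le\|x^{i+1}-z\|_H^2-\|y^n-z\|_H^2.$$

Put $u=y^n-x^{i+1}$. The two choices of $z$ and the subgradient inequality at $y^i$ yield

$$S'\le\|u\|_H^2,\qquad S'\le2B\Delta-\|u\|_H^2-2\tau\langle d^i,u\rangle_H,\qquad \Delta\le\tau q_i+\langle d^i,u\rangle_H.$$

Averaging the first two inequalities and using the third gives (7). Multiplying the first by $\tau$ and the second by $B$, and again using the third, gives

$$(B+\tau)S'\le(B+\tau)B^2q_i-(B-\tau)\|u-Bd^i\|_H^2,$$

which is (8).

Finally, $q_j$ and $2D_j$ are both averages of $\langle\nabla^2h(\cdot)d^j,d^j\rangle$ over $[x^j,y^j]$. Hence $q_j\le2D_j+\delta\|d^j\|^2$. By Proposition 2, each bracket in (4) is then at most $2\Delta-\tau q_i+\delta\|d^j\|^2$. This gives (9). ∎

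We next describe how runs are assembled. The *join* of consecutive blocks $\mathcal A$ and $\mathcal B$, of lengths $A$ and $B$, is the block $\mathcal I=\mathcal A\cup\mathcal B$. Its length is $\Lambda=A+\tau+B$, where $\tau$ is the boost between them.

In Step 1 of the algorithm, $\tau\le0$ occurs only for $\Lambda\le10$. When $\tau\ge1$, the inequalities $\omega(a-1)<\Lambda\le\omega a$ give $a/9\le\tau\le a/\omega$. Joining from left to right, we can therefore build every run from single iterations by joins of two types:

- **Type I:** $\tau=0$ and $B\le A\le9B$.
- **Type II:** $A=B$ and $A/9\le\tau\le A/\omega$.

For a block $\mathcal I$ of length $\Lambda$ with last index $n$, and a constant $K$, put

$$\eta_{\mathcal I}=K\Lambda\,\mu\big(\sqrt{S_{\mathcal I}}/\Lambda\big),\qquad \sigma_{\mathcal I}=(1+\eta_{\mathcal I})S_{\mathcal I}-\Lambda^2q_n.$$

For quadratic $h$, the inequality $S_{\mathcal I}\ge\Lambda^2q_n$ is the one propagated by silver schedules. The factor $1+\eta_{\mathcal I}$ absorbs the variation of the Hessian at all scales.

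**Proposition 4.** *Fix a sufficiently large constant $K$. Let $\mathcal I$ be built by joins of Types I and II, and suppose $\eta_{\mathcal I}\le0.01$. Then $\sigma_{\mathcal I}\ge0$. If the last join is $\mathcal I=\mathcal A\cup\mathcal B$, then, in the notation of Proposition 3,*

$$\eta_{\mathcal A},\eta_{\mathcal B}\le\eta_{\mathcal I},\qquad q_n\le1.03\,q_i,\qquad \sigma_{\mathcal I}\ge\sigma_{\mathcal A}+(\Lambda/B)^2\sigma_{\mathcal B}+\vartheta Z,$$

*where $\vartheta\ge0$, and $\vartheta\ge1$ for Type I.*

*Proof.* For a single iteration, $S_{\mathcal I}=q_n$ and the claim is clear. Consider a join, and put $\eta=\eta_{\mathcal I}$ and $\lambda=\Lambda/B\in[2,10]$. By (4) and $\tau q_i\le2\Delta$,

$$X:=S_{\mathcal I}-S_{\mathcal A}=S_{\mathcal B}+2(A+\tau)\Delta-\tau^2q_i\ge S_{\mathcal B}+2A\Delta. \tag{10}$$

Thus $\eta_{\mathcal A},\eta_{\mathcal B}\le\eta$, and $\sigma_{\mathcal A},\sigma_{\mathcal B}\ge0$ by induction. Also $S_{\mathcal I}\ge q_i+B\Delta$ and $\mu(\sqrt{S_{\mathcal I}})\le\eta/K$. By (6), we can fix $K$ so that

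$$\lambda^2e\le0.01\,\eta X,\qquad e\le\eta B^2q_i. \tag{11}$$

Then $\sigma_{\mathcal B}\ge0$ and (8) give $q_n\le(1+\eta)^2q_i\le1.03\,q_i$.

Put $\zeta=(2A+B+\tau)/(B-\tau)$ and $\vartheta=(A^2-\zeta\tau^2)/B^2$. For Type I, $\vartheta\ge1$. For Type II, $\zeta\le\omega^2$ and so $\vartheta\ge0$. From (7) and (10) we get $X\ge\zeta(S'-\tau^2q_i)$. Since $\zeta+\vartheta=\lambda^2$ and $B^2q_i=S'+Z$, it follows that

$$X+A^2q_i\ge\lambda^2S'+\vartheta Z. \tag{12}$$

Substituting (12) into the definition of $\sigma_{\mathcal I}$ gives

$$\sigma_{\mathcal I}\ge\sigma_{\mathcal A}+\lambda^2\sigma_{\mathcal B}+\vartheta Z+\big[\eta X-\lambda^2e-\lambda^2\eta_{\mathcal B}S_{\mathcal B}\big].$$

It remains to show that the bracket is nonnegative.

First, (11), (12) and $\sigma_{\mathcal A}\ge0$ give $\lambda^2S_{\mathcal B}\le(1+\eta)S_{\mathcal I}$. By (2), $\lambda\eta_{\mathcal B}\le1.01\,\eta$.

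Second, we claim that $X\ge1.04\,\lambda S'$. We may assume $S'\ge0$. For Type I, $X\ge\zeta S'=(2\lambda-1)S'$, which suffices. For Type II we have $\lambda\le\omega$, and (8)–(10) give

$$X\ge\lambda S'+A\tau q_i\ge(\lambda+\tfrac19)S'\ge1.04\,\lambda S'.$$

Together with (11), the claim yields $\lambda S_{\mathcal B}\le0.97X$. The bracket is therefore at least $(1-0.01-1.01\cdot0.97)\,\eta X\ge0$. ∎

## 4 Convergence Rate under the Kurdyka–Łojasiewicz Inequality

We first show that a rejected boost forces $\sigma$ to be large. This bounds the extra iterations caused by all rejections in a run.

**Proposition 5.** *Let $\mathcal I$ be a run of length $\Lambda$ with last index $n$. If $\eta_{\mathcal I}\le0.01$ and $q_n>0$, then its number of iterations satisfies*

$$|\mathcal I|\le C\Lambda^\gamma\Big(1+\sqrt{\sigma_{\mathcal I}/(\Lambda q_n)}\Big).$$

*Proof.* *Step 1: a rejection.* Suppose that the test in Step 3 of this run fails at iteration $i$. Apply Proposition 3 to the replacement run. Its length $B$ is the rejected boost, and the boost preceding it is zero. Let $\bar y$ be its last point. The rejected point is $x'=y^i+Bd^i=\bar y-\xi$. By (7) and (8),

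$$\Delta\ge Bq_i-Z,\qquad \rho\|\xi\|^2\le\|\xi\|_H^2\le Z.$$

If $\Psi\le F_L$, then

$$\phi_i-\tfrac B2q_i<\Psi(x')\le\phi(\bar y)+\tfrac L2\|\xi\|^2\le\phi_i-Bq_i+CZ.$$

If $\Psi=\phi$, consider the nonnegative $L'$-smooth function $\psi(x)=\phi(x)-\phi_i-\langle v^i,x-y^i\rangle$. It satisfies $\|\nabla\psi\|^2\le2L'\psi$ and

$$\psi(\bar y)=Bq_i-\Delta+\langle d^i,\xi\rangle_H\le Z+\sqrt{q_iZ}.$$

Hence $\frac B2q_i<\psi(x')\le2\psi(\bar y)+L'\|\xi\|^2\le\frac14q_i+CZ$.

In both cases $Z\ge cBq_i$. Since $B\ge\Lambda/19$, two applications of Proposition 4 give

$$\sigma_{\mathcal I}\ge c\Lambda q_n\quad\text{after a rejection.} \tag{13}$$

*Step 2: induction.* For a run $\mathcal J$ with length $\Lambda_{\mathcal J}$ and last index $j$, put $V_{\mathcal J}=\Lambda_{\mathcal J}^{\gamma-1/2}\sqrt{\sigma_{\mathcal J}/q_j}$. We prove, for suitable constants $\Lambda_0$ and $K'$, that

$$|\mathcal I|\le\Lambda_0(\Lambda-2)^\gamma+K'V_{\mathcal I}\qquad(\Lambda\ge3). \tag{14}$$

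Since $|\mathcal I|\le\Lambda$, this implies the proposition, and it holds for $\Lambda\le\Lambda_0$.

Let $\Lambda>\Lambda_0$. The subruns are the first $\mathrm{Run}(a)$, the last $\mathrm{Run}(a)$ and possibly $\mathrm{Run}(\tau)$. Proposition 4 gives $\sigma_{\mathcal I}\ge\sum_{\mathcal J}W_{\mathcal J}\sigma_{\mathcal J}$, with respective weights $1$, $(\Lambda/a)^2$ and $(1+a/\tau)^2$. As $\Lambda\to\infty$, we have $a/\Lambda\to\omega^{-1}$ and $\tau/\Lambda\to\omega^{-2}$. Using $\omega^\gamma=2$ and including all three terms,

$$\sum_{\mathcal J}\frac{(\Lambda_{\mathcal J}/\Lambda)^{2\gamma-1}}{W_{\mathcal J}}\longrightarrow\frac\omega4+\frac1{4\omega}+\frac1{32}=\frac{\sqrt2}2+\frac1{32}<\frac34 .$$

Choose $\Lambda_0$ so that this sum is at most $3/4$ and $a,\tau\ge3$ whenever $\Lambda>\Lambda_0$. Each subrun ends with $q_j\ge q_n/1.03^2$. The Cauchy–Schwarz inequality therefore gives

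$$\sum_{\mathcal J}V_{\mathcal J}\le1.03\sqrt{3/4}\;V_{\mathcal I}\le0.9\,V_{\mathcal I}.$$

Moreover $a-2\le(\Lambda-2)/\omega$, so $2(a-2)^\gamma\le(\Lambda-2)^\gamma$. This proves (14) if the test succeeds. If it fails, there is one additional term, at most $\Lambda_0\Lambda^\gamma$. By (13), it is at most $0.1K'V_{\mathcal I}$ when $K'$ is large enough. ∎

**Theorem 6.** *Under Assumptions 1–3, the values $\phi(y^k)$ generated by Algorithm 1 are nonincreasing. For every $\varepsilon\in(0,1]$, they satisfy $\phi(y^k)-\phi^*\le\varepsilon$ after at most*

$$C\,T_\varepsilon\,\mu(1/T_\varepsilon)^\kappa,\qquad T_\varepsilon=\varepsilon^{1-2\theta},$$

*iterations. In particular, if $\mu(r)=r^\nu$ with $0<\nu\le1$, then*

$$\phi(y^k)-\phi^*=O\Big(k^{-\frac1{(2\theta-1)(1-\kappa\nu)}}\Big).$$

*Proof.* Monotonicity is part of Proposition 2. By the same proposition, every stage begun before accuracy $\varepsilon$ is reached has $2^l\le CT_\varepsilon$. By (2), $t_l^2\le2^l$ and $t_{l-1}\le t_l\le3t_{l-1}$.

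In this proof, "run" means a run called by the main loop. The run in which accuracy $\varepsilon$ is first reached has at most $C\sqrt{T_\varepsilon}$ iterations, which is within the claimed bound. We count the earlier runs.

Let run $j$ have length $\Lambda_j$, decrease $\Delta_j$ and $N_j$ iterations. Let $Q_j$ be its last value of $q$, and define $S_j,\eta_j,\sigma_j,e_j$ as in Section 3. By (3), (5) and Assumption 2,

$$cT_\varepsilon^{-b-1}\le Q_j\le C\Delta_j. \tag{15}$$

Fix a stage $l$, and put $T=2^l$, $t=t_l$ and $\Gamma=1+\max\{0,\log(T_\varepsilon/T)\}$. We claim that

$$\sum_{j\text{ in stage }l}N_j\le C\,\Gamma\,Tt^{\gamma-1}. \tag{16}$$

The stage has at most $2T$ iterations, so we may assume that $t$ exceeds any given constant. Consider the runs of stages $l-1$ and $l$. There are at most $CT/t$ of them. Put $z_j=T^{b+1}\Delta_j/t$. Proposition 2 gives $\sum_jz_j\le CT/t$.

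Since $b\ge1$ and $\mu(1/T)\le t^{-2}$, relations (2), (5) and (6) give

$$\max\Big\{\eta_j,\ \frac{e_j}{\Lambda_j^2Q_{j-1}}\Big\}\le Ct\,\mu\big(\sqrt{\Delta_j/t}\big)\le\bar\eta_j:=\frac{C_1(1+\sqrt{z_j})}t$$

for a constant $C_1$. We now define numbers $u_j\ge0$ such that

$$N_j\le Ct^\gamma(1+tu_j),\qquad u_j\le\log\frac{Q_{j-1}}{Q_j}+\frac{C\Gamma(1+z_j)}t. \tag{17}$$

*Case $\bar\eta_j\le0.01$.* Put $u_j=\log\big(1+\sigma_j/(\Lambda_j^2Q_j)\big)$. By (8),

$$\sigma_j+\Lambda_j^2Q_j=(1+\eta_j)S_j\le(1+\bar\eta_j)^2\Lambda_j^2Q_{j-1},$$

which gives the second inequality in (17). The first follows from Proposition 5 when $u_j\le1$, and from $N_j\le t$ otherwise.

*Case $\bar\eta_j>0.01$.* Put $u_j=1$, so that the first inequality is trivial. Since $t$ is large, $z_j\ge ct^2\ge1$. By (15),

$$1+\log\frac{Q_j}{Q_{j-1}}\le1+\log(Ctz_j)+(b+1)\log\frac{T_\varepsilon}T\le C\Gamma\sqrt{z_j}\le\frac{C\Gamma z_j}t.$$

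This proves (17).

Stage $l-1$ contains at least $T/(2t)$ runs, so one of them, say $j_0$, has $z_{j_0}\le C$. For large $t$ it belongs to the first case. Then $\sigma_{j_0}\ge0$ and (5) give $Q_{j_0}\le CT^{-b-1}$. Summing (17) over $j>j_0$ and using (15) and $t^2\le T$, we get

$$\sum_{j>j_0}u_j\le C\Gamma(1+T/t^2)\le C\Gamma T/t^2.$$

The first inequality in (17) now gives (16).

Finally, $t^{\gamma-1}\le C\mu(1/T)^\kappa\le C(T_\varepsilon/T)^\kappa\mu(1/T_\varepsilon)^\kappa$. The sum of $\Gamma\,(T/T_\varepsilon)^{1-\kappa}$ over $T=2^l\le CT_\varepsilon$ is bounded. Summing (16) completes the proof. ∎

**Remark 2.** For a Lipschitz Hessian, the objective rate $k^{-1/(2\theta-1)}$ of DCA becomes $k^{-1.119/(2\theta-1)}$. If $\nabla g$ is also Lipschitz, the choice $\Psi=\phi$ obtains this rate with a descent test on the objective itself, as in BDCA.

## 5 Lower Bounds for Boosted DC Algorithms

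### 5.1 A Lipschitz gradient is not enough

We now drop Assumption 3. We construct $h$ so that each DCA subproblem undoes the progress made by the preceding boost.

**Theorem 7.** *Let $N\ge1$ and $\theta\in(\frac12,1]$. There is a polyhedral convex function $\phi$ on $\mathbb R^{2N+1}$ with the following property. For every boosting rule started at $x^1=0$, there is a function $h$ such that:*

1. *$g=\phi+h$ and $h$ satisfy Assumptions 1 and 2 with $\rho=1/80$, $L=257$ and $R=E_0=1$;*
2. *every $z$ in the linear span of $x^1,y^1,\dots,x^N,y^N$ satisfies*
$$\phi(z)-\phi^*\ge\tfrac12(2N)^{-1/(2\theta-1)}.$$

*Proof.* We first work with an unscaled problem. The rule is given the rescaled data described in Step 4. Write $z=(s,a,r)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, let $\mathbf e_i$ be the unit vectors of $\mathbb R^N$, and put $\mathbf e_0=0$. Define

$$\phi(s,a,r)=|2N-s|+\iota_{(-\infty,1]^N}(a).$$

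*Step 1: the trajectory.* With $\tau_0=0$, we answer the $k$th subproblem by

$$d^k=\big(1-\tau_{k-1},\ \ \mathbf e_k-\tau_{k-1}\mathbf e_{k-1},\ \ \mathbf e_k\big).$$

All generated points satisfy $s=\sum_ia_i$. Along the list $x^1,y^1,\dots,x^N,y^N$, the coordinates take the following values.

| | up to $x^i$ | $y^i$ | $x^{i+1}$ | $y^{i+1}$ | from $x^{i+2}$ on |
|---|---|---|---|---|---|
| $a_i$ | $0$ | $1$ | $1+\tau_i$ | $1$ | $1-\tau_i\tau_{i+1}$ |
| $r_i$ | $0$ | $1$ | $1+\tau_i$ | $1+\tau_i$ | $1+\tau_i$ |

Attach to $y^k$ the numbers $(n,o)=(k,0)$, and to $x^{k+1}$ the numbers $(n,o)=(k,\tau_k)$. For each entry of the list, put

$$\alpha=a-\sum_{i\le n}\mathbf e_i,\qquad \beta=r-\sum_{i\le n}\mathbf e_i,\qquad P=s-o.$$

Then $\beta\ge0$, and $\alpha_i=\beta_i=0$ for $i>n$. Write $\alpha_i^-=\max\{-\alpha_i,0\}$, and treat coordinates outside $1,\dots,N$ as zero. The table shows that

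$$\alpha_i^-=\beta_i\beta_{i+1},\qquad P=n-\sum_i\alpha_i^-. \tag{18}$$

We prescribe the value and gradient of $h$ at each entry to be

$$f=\tfrac12P^2+Po+\tfrac32\|\alpha\|^2+\tfrac72\|\beta\|^2,\qquad p=(P,3\alpha,7\beta).$$

The data at $x^k$ and $y^k$ depend only on $\tau_1,\dots,\tau_{k-1}$. They can therefore be given to the rule before it selects $\tau_k$. Moreover,

$$p(x^k)-p(y^k)=(-1,\ 3\tau_{k-1}\mathbf e_{k-1},\ 0)\in\partial\phi(y^k),$$

because at $y^k$ we have $s\le N$, all $a_i\le1$, and $a_{k-1}=1$ if $k\ge2$. Thus $y^k$ solves the subproblem at $x^k$ for every smooth strongly convex $h$ with these data. It remains to construct such an $h$.

*Step 2: comparison of two entries.* Take two different entries $z,z'$ of the list, and put

$$\Sigma=(P'-P)^2+\|\alpha'-\alpha\|^2+\|\beta'-\beta\|^2.$$

The coordinate $\alpha_k$ equals $\tau_k$ at $x^{k+1}$ and is nonpositive at all other entries. Together with (18), this gives

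$$0\le o,o'\le\|\alpha'-\alpha\|,\qquad \sum_{i>n'}\alpha_i^-\le\sum_{i>n'}\beta_i^2\le\|\beta'-\beta\|^2. \tag{19}$$

Direct expansion and (19) yield

$$\begin{aligned}
f'-f-\langle p,z'-z\rangle
&=\tfrac12(P'-P)^2+(P'-P)o'+\tfrac32\|\alpha'-\alpha\|^2+\tfrac72\|\beta'-\beta\|^2+\sum_{i>n'}(3\alpha_i+7\beta_i)\\
&\ge\tfrac14(P'-P)^2+\tfrac12\|\alpha'-\alpha\|^2+\tfrac12\|\beta'-\beta\|^2\ \ge\ \tfrac14\Sigma.
\end{aligned} \tag{20}$$

We also claim that $|n-n'|\le4\Sigma$. By symmetry, assume $n>n'$. The vectors $\alpha$ and $\alpha'$ agree in the coordinates $i\le n'-2$. By (18), (19) and $|t|\le\frac14+t^2$,

$$n-n'\le|P-P'|+|\alpha_{n'-1}-\alpha'_{n'-1}|+|\alpha_{n'}-\alpha'_{n'}|+\|\beta-\beta'\|^2\le\tfrac34+\Sigma.$$

Since $n-n'\ge1$, the claim follows. Consequently,

$$\|z'-z\|^2\le4\Sigma+4|n-n'|\le20\Sigma,\qquad \|p'-p\|^2\le49\Sigma. \tag{21}$$

*Step 3: interpolation.* Let $\rho=1/80$, $\tilde f=f-\frac\rho2\|z\|^2$ and $\tilde p=p-\rho z$. By (20) and (21),

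$$\tilde f'-\tilde f-\langle\tilde p,z'-z\rangle\ge\tfrac18\Sigma\ge\tfrac1{512}\|\tilde p'-\tilde p\|^2.$$

Proposition 1 gives a convex interpolant with $256$-Lipschitz gradient. Adding $\frac\rho2\|\cdot\|^2$ gives the required $h$.

On the span of the iterates we have $s=\sum_ia_i$. Hence $s\le N$ wherever $\phi$ is finite on that span. Thus $\phi\ge N$ there, while $\phi^*=0$.

*Step 4: scaling.* Put $G=(2N)^{-b}$ and $\delta=G^\theta$, so that $2N\delta^2=G$. Replace $\phi$ and $h$ by $\delta^2\phi(\cdot/\delta)$ and $\delta^2h(\cdot/\delta)$. This preserves $\rho$ and $L$. The initial gap becomes $G\le1$, and every subgradient at a non-minimizer has norm at least $\delta=G^\theta$. Hence Assumption 2 holds with $R=1$, and the gap on the span is at least $G/2$. ∎

**Remark 3.** Here $g$ is the sum of a polyhedral function and a smooth strongly convex function, so the three standing assumptions of [5] hold. Under those assumptions, no redesign of the line search within Definition 2 improves the dimension-free order of DCA.

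### 5.2 Dependence on the modulus

We call a boosting rule *monotone* if it guarantees $F(x^{k+1})\le\phi(y^k)$. Since $F\le F_L\le\phi$, this includes BDCA, IBDCA and Algorithm 1 with $\Psi=F_L$.

**Theorem 8.** *Let $\mu$ be a modulus and $0<\varepsilon\le1/18$. For every monotone boosting rule, there is a problem satisfying Assumptions 1–3, with $\rho=\frac12$, $L=2$ and $M=\theta=R=E_0=1$, on which the rule needs at least $c\,\varepsilon^{-1}\mu(\varepsilon)^2$ iterations to reach $\phi(y^k)-\phi^*\le\varepsilon$.*

*Proof.* Put $T=\lfloor1/(9\varepsilon)\rfloor$, $\delta=1/(2T)$ and $\eta=c_0\mu(\delta)$, where $c_0$ is a small absolute constant. As before, we construct an unscaled problem and then rescale it by $\delta$. On $\mathbb R\times\mathbb R^{T+1}$, let

$$\phi(s,a)=|2T-s|+\iota_{(-\infty,\eta]^{T+1}}(a),\qquad x^1=0.$$

Fix a smooth compactly supported function $\chi$ with $\chi(t)=t$ on $[-1,1]$. Fix a smooth function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $s_k$ be the first coordinate of $x^k$, and define

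$$h(s,a)=\tfrac12(s^2+\|a\|^2)-\eta\sum_k\chi(a_k)\psi(s-s_k).$$

The $k$th term is added once $x^k$ is known, as long as $s_k\le T$.

We verify inductively that $y^k$ has

$$s=s_k+1,\qquad a_i=\min\{a_i(x^k),\eta\}\ \ (i<k),\qquad a_k=\eta,\qquad a_i=0\ \ (i>k).$$

This gives $s_{k+1}=s_k+1+\tau_k$, so later terms do not alter earlier data. At the stated point, the first coordinate of $\nabla h(x^k)-\nabla h(y^k)$ is $-1$. The other coordinates vanish unless $a_i$ was reduced to $\eta$. In that case they are positive, because $t-\eta\chi'(t)$ is increasing. The difference therefore lies in $\partial\phi(y^k)$, as required.

The intervals $(s_k,s_k+1)$ are disjoint. Thus $\nabla^2h-I$ is diagonal apart from at most one symmetric pair of entries. Its norm and its Lipschitz constant are at most $C\eta$. For small $c_0$, we may take $\rho=\frac12$ and $L=2$. After rescaling, the Hessian varies over a distance $r$ by at most

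$$C\eta\min\{1,r/\delta\}\le Cc_0\,\mu(r)\le\mu(r).$$

Assumption 2 holds as in Theorem 7.

At $x^{k+1}$ we have $a_k=\eta(1+\tau_k)$. Using $D_h(y,x)\ge\frac14\|y-x\|^2$, we obtain

$$\phi(y^k)\ge F(x^{k+1})\ge\phi(y^k)-\tau_k-1+\tfrac14\eta^2\tau_k^2.$$

Hence $1+\tau_k\le9/\eta^2$. For $k\le1+\eta^2T/9$, it follows that $s_k\le T$. The rescaled gap is then at least $(T-1)\delta^2\ge1/(8T)>\varepsilon$. Since $\delta\ge\varepsilon$, the result follows. ∎

For $\theta=1$, Theorems 6 and 8 show that the best worst-case complexity $N(\varepsilon)$ of monotone boosting on this class satisfies

$$c\,\varepsilon^{-1}\mu(\varepsilon)^2\le N(\varepsilon)\le C\,\varepsilon^{-1}\mu(\varepsilon)^\kappa.$$

A gain over DCA by a power of $\varepsilon$ is therefore possible if and only if $\mu(r)=O(r^\nu)$ as $r\to0$ for some $\nu>0$.

## 6 Application in Image Restoration

Consider a convexified total variation model for deblurring under Cauchy noise, of the type proposed by Sciacchitano, Dong and Zeng [20]:

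$$E(u)=TV(u)+\lambda\sum_j\psi_j\big((\mathsf Ku)_j\big),\qquad \psi_j(t)=\tfrac12\log\big(\gamma_0^2+(t-f_j)^2\big)+\tfrac\beta2(t-\bar u_j)^2.$$

Here $f$ is the observed image, $\bar u$ is a median-filtered image and $\gamma_0$ is the noise level. The blur $\mathsf K$ satisfies $\|\mathsf K\|\le1$ and does not annihilate constant images. If $8\beta\gamma_0^2\ge1$, then

$$0\le\psi_j''\le\gamma_0^{-2}+\beta,\qquad |\psi_j'''|\le2\gamma_0^{-3},$$

and $E$ is convex and coercive. For $L>\lambda(\gamma_0^{-2}+\beta)$, we decompose $E$ in the same way as [5]:

$$g(u)=TV(u)+\tfrac L2\|u\|^2,\qquad h(u)=\tfrac L2\|u\|^2-\lambda\sum_j\psi_j\big((\mathsf Ku)_j\big).$$

The function $g$ is nonsmooth and $h$ is not quadratic. Assumptions 1–3 hold with $\theta=1$, $\rho=L-\lambda(\gamma_0^{-2}+\beta)$, $M=2\lambda\gamma_0^{-3}$ and $\mu(r)=r$.

With $\Psi=F$, Algorithm 1 solves at most two total variation denoising problems per iteration. By Theorem 6, the energy $E(y^k)$ is nonincreasing and

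$$E(y^k)-\min E=O(k^{-1.119}).$$

The image size and the conditioning of the blur enter the constant only through $R$ and $E_0$.

## 7 Conclusion

For convex objectives with a nonsmooth first component, the regularity of the second component decides whether boosting can improve the worst-case order of DCA. Strong convexity and a Lipschitz gradient do not suffice, for any boosting rule. Every modulus of continuity of the Hessian does suffice, even with monotone objective values, provided that descent is tested on an envelope.

Several questions remain open. The exponents $\kappa$ and $2$ in Theorems 6 and 8 do not match. Theorem 7 uses a large absolute value of $L/\rho$, and it does not cover randomized rules or rules that probe $h$ away from the iterates. The upper bound assumes a convex objective and exact subproblem solutions, and we have not tested the algorithm numerically.
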